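# A Universal Scheme for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Several agents jointly control a partially observed Markov process and wish to minimize its long-run average cost. Each sees only its own observations. The transition kernel, its order and the number of hidden states are unknown, and the agents can communicate only through the unknown process itself. We give one scheme that, for every positive kernel under which the agents can influence one another, attains with probability 1 the cost of the best decentralized policy. We also determine the minimax regret. It is of order $T^{2/3}$ in general, and falls to $T^{1/2+o(1)}$ when each term of the cost is seen by some agent. Without mutual influence it can be linear.**

## I. Introduction

Control problems in communications seldom have a single decision maker. Farias, Moallemi, Van Roy and Weissman [1], [2] showed that one controller can learn to act optimally in a Markov environment of unknown order. Their motivating application, real-time coding, has two controllers, and they reduce it to one by fixing the decoder. We ask whether a universal scheme exists when all the controllers must learn, and how quickly it can converge.

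There are $N$ agents. At time $t$, agent $i$ observes $X_{i,t}$ and then takes an action $A_{i,t}$. The joint action $A_t$ lies in a finite product set $\mathbb A$. The joint observation $X_t$ lies in a finite set $\mathbb X$ of $N$-tuples, which need not be a product, so agents may have signals in common. A further variable $Y_t$, in a finite set $\mathbb Y$, is seen by nobody. The state $S_t$ consists of the last $K$ triples $(X,Y,A)$. Writing $\mathcal F_t$ for the whole history through time $t$, we suppose that

$$\Pr(X_t=x,\,Y_t=y\mid \mathcal F_{t-1})=P(x,y\mid S_{t-1}).$$

The cost at time $t$ is $g_t=g(X_{t-L+1}^t,A_{t-L+1}^t)\in[0,1]$, and we may take $K\ge L$. The agents know $\mathbb X$, $\mathbb A$, $g$, their own indices and the time. They do not know $P$, $K$, $\mathbb Y$ or $S_0$. Since $g_t$ depends on everyone's data, in general no agent sees the cost. This is a decentralized partially observed Markov decision problem [3]. The model of [1] is the case $N=|\mathbb Y|=1$.

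A *policy* chooses each $A_{i,t}$ as a function of $X_{i,1},\dots,X_{i,t}$ and of private randomness. A *plan* is a deterministic policy of finite length. The optimal cost and the regret of a policy are

$$\lambda(P)=\inf_\mu\limsup_{T\to\infty}\frac1T\,\mathbb E_\mu\sum_{t=1}^Tg_t,\qquad \mathrm{Reg}_T(P)=\mathbb E\sum_{t=1}^T\big(g_t-\lambda(P)\big).$$

The infimum is over all policies. These may be tailored to $P$, use unbounded memory, and signal through the system.

*Assumption 1:* Every entry of $P$ is positive.

This is the positivity condition of [1]. By *random play* we mean that all actions are drawn independently and uniformly. Let $\pi_P$ be the stationary law of the state under random play. Say that agent $i$ *influences* agent $j$ if, with $S_0\sim\pi_P$, two plans that differ only in the rule of agent $i$ give different laws to the observations of agent $j$.

*Assumption 2:* The directed graph of influences is strongly connected.

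The agents are not told this graph, nor which actions carry the influence.

*Example 1:* An encoder observes a source and feeds a noisy channel. A decoder observes the channel output and reconstructs the source with a fixed delay. It also feeds a noisy return channel, which may be arbitrarily poor. The source and both channels may have memory and hidden states, subject to Assumption 1. Assumption 2 holds as soon as the output law of each channel depends on its input. Our scheme then reaches the least distortion achievable at that delay, without knowledge of the source or of either channel.

We prove three things.

1. A single scheme has average cost converging almost surely to $\lambda(P)$ whenever Assumptions 1 and 2 hold. Its regret is $O(T^{2/3})$ up to a factor that grows as slowly as we please (Theorem 1).
2. The exponent $2/3$ cannot be lowered, and no weaker condition on the graph permits sublinear regret (Theorems 2 and 3).
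3. If the cost is a sum of terms, each seen by one agent, the optimal exponent is $1/2$ (Theorem 4).

These are statements about what can be learned. The schemes are not computationally efficient, and some constants come from compactness arguments.

For one agent, asymptotic optimality with hidden states was established in [4], and regret bounds for an unknown state representation are given in [5]. Real-time coding with noisy feedback and known statistics is studied in [6]. The guarantees known to us for learning a team optimum rely on special structure or on a given means of sharing information. Examples are a state seen by all [7], shared histories [8], [9], episodes pooled by a central learner under a rank condition [10], and linear dynamics with a communication link [11]. We know of no earlier optimality or regret guarantee for the general model above.

Several of our tools have precedents. Actions carry messages in multiplayer bandits [12] and in known Markov decision processes [13], but there the signalling mechanism is given. Bounds on the variance of the total cost are standard when a Bellman equation is available [14]. Lemma 2 obtains one without it. Lemma 5 is in the spirit of the analyticity theorem of Han and Marcus [15]. The $T^{2/3}$ lower bound adapts the inequality of Hadar, Liu, Polyanskiy and Shayevitz [16] on estimating correlations. The count of rounds in Section VI is an eluder dimension argument [17]. The exponents $1/2$, $2/3$ and $1$ also arise in partial monitoring [18].

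Section II studies the team problem with a known kernel. Sections III and IV describe and analyze the scheme. Section V gives the lower bounds, Section VI treats observed costs, and Section VII lists open questions.

## II. Solution with a Known Kernel

With one fully informed controller, Bellman's equation shows that an optimal policy tolerates small errors in the kernel. A team has no such equation on a finite state space. Its best plans might rely on long codes that fail abruptly when the kernel is perturbed. We show that they are nevertheless robust.

Let $\mathcal M_k$ be the set of kernels with $K\le k$, $|\mathbb Y|\le k$ and all entries at least $1/k$. It is a finite union of compact polytopes, one for each pair $(K,|\mathbb Y|)$. Unless we say otherwise, $k$ is fixed and all kernels lie in $\mathcal M_k$. The positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $k$ and on what the agents know. Put $B=2k^{k+1}$.

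Let $J_n(\mu,s)$ be the expected total cost of an $n$-step plan $\mu$ started in state $s$, and let $\Delta_n(\mu,s)=J_n(\mu,s)-n\lambda(P)$.

*Lemma 1:* The value $\lambda(P)$ does not depend on $S_0$. For every $n$:

- (a) $\Delta_n(\mu,s)\ge -B$ for all $\mu$ and $s$.
- (b) Some plan $\mu$ has $\Delta_n(\mu,s)\le B$ for all $s$.
- (c) $\Delta_n(\mu,s')\le B\,(\Delta_n(\mu,s)+3B)$ for all $\mu$, $s$ and $s'$.

*Proof:* Let $v_n=\min_{\mu,s}J_n(\mu,s)$ and $w_n=\min_\mu\max_sJ_n(\mu,s)$. Once the entire past is fixed, the remainder of a plan is again a plan, so $v_n$ is superadditive. Concatenating plans shows that $w_n$ is subadditive.

Let $n>K$, and note that $v_{n-K}\le v_n\le v_{n-K}+K$. Given the first $K$ values of $(X,Y)$, the expected cost of the last $n-K$ steps does not depend on $S_0$ and is at least $v_{n-K}$. Each such string has probability at least $k^{-k}$ from any state. Therefore

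$$J_n(\mu,s')-v_{n-K}\le k+k^k\big(J_n(\mu,s)-v_{n-K}\big).\tag{1}$$

Choosing $(\mu,s)$ to attain $v_n$ gives $w_n\le v_n+B$. This also holds trivially for $n\le K$.

By Fekete's lemma, $v_n/n$ and $w_n/n$ have a common limit $\lambda$, and $v_n\le n\lambda\le w_n$. This gives (a) and (b) with $\lambda$ in place of $\lambda(P)$. Randomized policies are mixtures of plans, and the plan in (b) can be repeated, so $\lambda=\lambda(P)$.

Finally, $n\lambda-2B\le v_{n-K}\le n\lambda$, so (1) gives (c). For $n\le K$, (c) follows from (a). ∎

Part (a) is only a one-sided bound, since after an unlucky history even an optimal team may do badly for a long time. It is still enough to control fluctuations.

*Lemma 2:* For any policy and initial distribution, $G=\sum_{t=1}^n(g_t-\lambda(P))$ satisfies

$$\mathbb E G^2\le 2n\,(\mathbb EG+4B).$$

*Proof:* The inequality is preserved under mixtures, so consider a plan and a fixed initial state. Let $e_t=g_t-\lambda(P)\in[-1,1]$ and $W_t=\mathbb E[\sum_{u>t}e_u\mid\mathcal F_t]$.

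Lemma 1(a), applied after time $t$, gives $W_t\ge-B$. Applied to the first $t$ steps, it gives $\mathbb EW_t\le\mathbb EG+B$. Since $|W_t|\le W_t+2B$,

$$\mathbb EG^2=\sum_{t=1}^n\mathbb E\big[e_t^2+2e_tW_t\big]\le n\big(1+2\,\mathbb EG+6B\big).\qquad∎$$

Two kernels may have different hidden alphabets, so we compare them through their predictions. For a finite string $h$ of joint observations and actions, let $P(x|h)$ be the conditional probability that the next observation is $x$, when $S_0\sim\pi_P$. This number does not depend on the policy and is at least $1/k$. Define

$$\|P-Q\|=\sup_{h,x}|P(x|h)-Q(x|h)|.$$

Let $J_n^P(\mu)$ be the expected cost of $\mu$ under $P$ when $S_0\sim\pi_P$.

*Lemma 3:* Let $\delta=\|P-Q\|$. Then $|\lambda(P)-\lambda(Q)|=O(\delta)$. If $\mu$ minimizes $J_n^Q$, then under $P$,

$$\max_s\Delta_n(\mu,s)\le C(1+n^2\delta^2).$$

*Proof:* Start from the stationary law and precede $\mu$ by $L$ steps of random play. This does not change the law of the cost of $\mu$, and it makes that cost a function of the $n+L$ observations and actions. Let $\mathsf P$ and $\mathsf Q$ be the laws of these under the two kernels. By the chain rule and the $\chi^2$ bound on relative entropy,

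$$H^2:=\sum\big(\sqrt{\mathsf P}-\sqrt{\mathsf Q}\big)^2\le D(\mathsf P\|\mathsf Q)\le (n+L)\,k|\mathbb X|\delta^2.$$

Let $G$ be the cost of $\mu$ minus $n\lambda(Q)$, so that $|G|\le n$. Lemmas 1 and 2 give $\mathbb E_{\mathsf Q}G\le B$ and $\mathbb E_{\mathsf Q}G^2\le10Bn$. We have the identity

$$\mathsf P-\mathsf Q=2\sqrt{\mathsf Q}\big(\sqrt{\mathsf P}-\sqrt{\mathsf Q}\big)+\big(\sqrt{\mathsf P}-\sqrt{\mathsf Q}\big)^2.$$

The Cauchy–Schwarz inequality now yields

$$J_n^P(\mu)-n\lambda(Q)\le B+2H\sqrt{10Bn}+nH^2=O(1+n^2\delta^2).\tag{2}$$

The left side is at least $n\lambda(P)-n\lambda(Q)-B$. Taking $n=\lceil1/\delta\rceil$, or $n\to\infty$ if $\delta=0$, gives $\lambda(P)-\lambda(Q)\le C\delta$. The first claim follows by symmetry.

For general $n$, (2) then gives $J_n^P(\mu)-n\lambda(P)\le C(1+n^2\delta^2)$. Averaging Lemma 1(c) over $s\sim\pi_P$ proves the second claim. ∎

## III. A Universal Scheme

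By Lemma 3, it suffices for the agents to agree on a good estimate of the kernel. No agent holds the data needed to form one. The scheme therefore first builds a communication network out of the unknown system.

A *probe* from $i$ to $j$ consists of two plans $\mu^0,\mu^1$ of equal length that differ only in the rule of agent $i$, together with a set $E$ of observation strings of agent $j$. Its *contrast* is

$$\kappa=\Pr\nolimits_{\mu^1}(E)-\Pr\nolimits_{\mu^0}(E),\qquad S_0\sim\pi_P.$$

Thus $i$ influences $j$ exactly when some probe from $i$ to $j$ has positive contrast. Contrasts are rational functions of $P$. So if every agent has at least two actions and two possible observations, Assumption 2 fails only on a null set of kernels.

Fix an enumeration of all probes. Let $\mathcal C_k$ consist of those $P\in\mathcal M_k$ for which the probes among the first $k$ with contrast at least $1/k$ form a strongly connected graph. The classes $\mathcal C_k$ increase with $k$. Their union is the set of kernels satisfying Assumptions 1 and 2.

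Under random play, all $K$-step transition probabilities of the state are at least $(k|\mathbb A|)^{-k}$. Hence, from any initial state,

$$\|\mathrm{Law}(S_t)-\pi_P\|_{\rm TV}\le Ce^{-ct}.\tag{3}$$

A *pulse* of value $z\in\{0,1\}$ on a probe consists of $t_0$ steps of random play, the plan $\mu^z$, another $t_0$ steps of random play, and the plan $\mu^{1-z}$. Only agent $i$ needs to know $z$. The *reading* taken by agent $j$ is the indicator of $E$ during the first plan minus its indicator during the second. By (3), we can fix a constant $t_0$ so that, given any past, the mean reading is within $1/(8k)$ of $(2z-1)\kappa$.

The procedure $\mathrm{Pool}(b)$ distributes one $b$-bit string from each agent. Every agent keeps a table with $N$ entries, all initially blank except its own. The following two steps are performed for each ordered pair $(i,j)$ of distinct agents, and the whole pass is made $N-1$ times.

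- *Training.* On each probe from $i$ to $j$ among the first $k$, agent $i$ sends $b$ pulses of value 1. Agent $j$ selects a probe with average reading at least $3/(4k)$, if there is one.
- *Transmission.* Agent $i$ encodes its table with a binary code of length $O(b)$ and relative distance $1/3$, which exists by the Gilbert–Varshamov bound. It sends each code bit as $t_1$ pulses on every one of these probes, where $t_1$ is a constant. If agent $j$ has selected a probe, it estimates each bit from the sign of the total reading on that probe. It then decodes and fills in its blanks.

The schedule is fixed in advance and lasts $O(b)$ steps. A sender never needs to find out which probe works.

Algorithm 1 uses a word length $r$, depending on $k$, that is supplied by Lemma 6 below. For $w\in(\mathbb X\times\mathbb A)^r$, let $\pi_P(w)$ be the stationary probability of $w$ under random play. In both of our algorithms, all agents break ties by the same rule, and play stops at time $T$.

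---

**Algorithm 1** Decentralized learning for class $\mathcal C_k$ and horizon $T$.

Set $n=\lceil T^{1/3}\rceil$ and $m=n^2$.

1. Play randomly for $m$ steps.
2. Share the records of these steps by $\mathrm{Pool}(b)$, with $b=\Theta(m)$.
3. Compute the empirical frequencies $\hat\pi(w)$ of the words of length $r$. Choose $\hat P\in\mathcal M_k$ to minimize $\max_w|\hat\pi(w)-\pi_{\hat P}(w)|$.
4. Choose a plan minimizing $J_n^{\hat P}$, and play it repeatedly.

---

The universal scheme restarts Algorithm 1 on epochs of doubling length, while slowly increasing $k$.

## IV. Analysis

We first check that the network works.

*Lemma 4:* Let $P\in\mathcal C_k$. Given any past, $\mathrm{Pool}(b)$ delivers every string to every agent, except with probability $O(e^{-cb})$.

*Proof:* By Azuma's inequality, all training averages are within $1/(4k)$ of the corresponding contrasts, except with probability $O(e^{-cb})$. When they are, any selected probe has contrast at least $1/(2k)$. Moreover, a probe is selected whenever one of contrast at least $1/k$ is available.

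A reading on a probe of contrast at least $1/(2k)$ has conditional mean of the correct sign and of size at least $3/(8k)$. A large constant $t_1$ therefore makes each code bit wrong with conditional probability at most $1/10$. By Azuma's inequality again, fewer than one sixth of the code bits are wrong, except with probability $O(e^{-cb})$.

Thus no false entry is written, and each pass copies the tables along every arc of a strongly connected graph. After $N-1$ passes all tables are full. ∎

Next we show that short words determine predictions after arbitrarily long histories, with no loss in the order of accuracy. Without hidden states this is immediate. With them it requires an argument, because we impose no rank or identifiability condition.

*Lemma 5:* Each polytope of $\mathcal M_k$ has a complex neighborhood on which all the functions $P\mapsto P(x|h)$ are holomorphic and have a common bound.

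*Proof:* Let $h$ have length $t\ge K$. For $y\in\mathbb Y^K$, let $z_t(y)$ be the probability, under the actions in $h$, of seeing the observations in $h$ and having $Y_{t-K+1}^t=y$. Then $z_{t+K}=Mz_t$, where each entry of the matrix $M$ is a product of $K$ entries of $P$. The finitely many vectors $z_t$ with $K\le t<2K$ are rational in $P$ and positive on the polytope.

Let $\mathcal K$ be the set of complex vectors whose entries are nonzero, have moduli within a factor $\Lambda$ of one another, and have arguments in some interval of length $\eta$. Put $\gamma=k^{-k}/2$. Fix $\Lambda\ge4/\gamma$ larger than every ratio between entries of an initial vector. For any $\eta>0$, on a small enough complex neighborhood, the initial vectors lie in $\mathcal K$ and

$$\gamma\le|M_{ab}|\le2,\qquad|\arg M_{ab}|\le\eta^2.$$

We claim that $M\mathcal K\subseteq\mathcal K$ if $\eta$ is small. Let $z\in\mathcal K$. Every entry of $Mz$ has modulus between $(\gamma/2)\sum_b|z_b|$ and $2\sum_b|z_b|$. Also,

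$$\arg(Mz)_a=\sum_bq_{ab}\arg z_b+O(\eta^2),\qquad q_{ab}=\frac{|M_{ab}z_b|}{\sum_{b'}|M_{ab'}z_{b'}|}.$$

The weights $q_{ab}$ are bounded below by some $q>0$ independent of $\eta$. So the new arguments lie in an interval of length $(1-q)\eta+O(\eta^2)\le\eta$. This proves the claim.

Hence every $z_t$ lies in $\mathcal K$, and $|\sum_yz_t(y)|\ge\frac12\sum_y|z_t(y)|>0$. The prediction $P(x|h)$ is a linear combination of the $z_t(y)$, with bounded holomorphic coefficients, divided by $\sum_yz_t(y)$. It is therefore holomorphic and uniformly bounded. Histories shorter than $K$ contribute finitely many rational functions with no poles on the polytope. ∎

*Lemma 6:* There is an $r$ such that, for all $P,Q\in\mathcal M_k$,

$$\|P-Q\|\le C\max_{w\in(\mathbb X\times\mathbb A)^r}|\pi_P(w)-\pi_Q(w)|.$$

*Proof:* We use two classical facts [19, Ch. II]. First, the ring of germs of holomorphic functions at a point is Noetherian.

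The second is due to H. Cartan. Let $f_1,\dots,f_p$ be holomorphic on a neighborhood $\Omega$ of a point. There are a smaller neighborhood $\Omega'$ and a constant $C$ with the following property. Every bounded holomorphic $f$ on $\Omega$ whose germ lies in the ideal generated by the $f_j$ equals $\sum_ja_jf_j$ on $\Omega'$, where $\sup_{\Omega'}|a_j|\le C\sup_\Omega|f|$.

Consider the functions $f_{h,x}(P,Q)=P(x|h)-Q(x|h)$ near a point of $\mathcal M_k\times\mathcal M_k$. Their germs generate an ideal, and finitely many of them, say $f_1,\dots,f_p$, already generate it. By Lemma 5 and Cartan's theorem, $|f_{h,x}|\le C\max_j|f_j|$ on one neighborhood of the point, for all $h$ and $x$ at once. By compactness there is an $r$ such that

$$\|P-Q\|\le C\max_{|h|<r,\;x}|P(x|h)-Q(x|h)|$$

throughout $\mathcal M_k\times\mathcal M_k$. Each prediction on the right is a ratio of sums of word probabilities of length $r$, with denominator bounded away from zero. ∎

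By (3), the number of occurrences of a word $w$ in $m$ steps of random play has mean $m\pi_P(w)+O(1)$, and its Doob martingale has bounded increments. The choice of $\hat P$ ensures that

$$\max_w|\pi_{\hat P}(w)-\pi_P(w)|\le2\max_w|\hat\pi(w)-\pi_P(w)|.$$

Azuma's inequality and Lemma 6 therefore show that the estimate computed from the true records satisfies

$$\Pr\big(\|\hat P-P\|>u/\sqrt m\big)\le Ce^{-cu^2},\qquad u>0.\tag{4}$$

*Theorem 1:* Algorithm 1 has regret at most $c_kT^{2/3}$ for every $P\in\mathcal C_k$ and every initial state, where $c_k$ is a constant.

Moreover, let $\omega(T)\uparrow\infty$ be arbitrary. There is a single policy such that, for every kernel satisfying Assumptions 1 and 2,

$$\mathrm{Reg}_T(P)=O\big(\omega(T)\,T^{2/3}\big)\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\sum_{t=1}^Tg_t=\lambda(P)\ \text{ with probability 1}.$$

The regret bound is uniform on each $\mathcal C_k$.

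*Proof:* Steps 1 and 2 take time $O(m)$. A failure of Pool contributes $O(Te^{-cm})$ to the regret. Otherwise all agents play the same plan, and Lemma 3 applies to each repetition. By (4), $\mathbb E\|\hat P-P\|^2=O(1/m)$. The regret is therefore at most

$$O\Big(m+n+Te^{-cm}+\frac Tn\Big(1+\frac{n^2}m\Big)\Big)=O(T^{2/3}).$$

For the second part, we may assume that $\omega(T)\le\log T$. During the times $2^e\le t<2^{e+1}$, run Algorithm 1 with horizon $2^e$ and the largest $k\le e$ for which $c_k\le\omega(2^e)$. Play arbitrarily if there is no such $k$ with $\mathcal C_k$ nonempty.

These values of $k$ tend to infinity. Thus every sufficiently late epoch has regret at most $\omega(2^e)2^{2e/3}$. Lemma 1(a) gives $\mathrm{Reg}_T\le\mathrm{Reg}_{T'}+B$ for $T\le T'$. We may therefore extend $T$ to the end of its epoch and sum over epochs, which proves the regret bound.

Finally, apply Lemma 2 to the learning policy itself:

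$$\mathbb E\Big(\frac1T\sum_{t=1}^Tg_t-\lambda(P)\Big)^2\le\frac{2(\mathrm{Reg}_T+4B)}T=O(T^{-1/4}).$$

This is summable along $T=j^5$, so the averages converge almost surely along that sequence. The costs are bounded and $(j+1)^5/j^5\to1$, so they converge along all $T$. ∎

## V. Limits on Learning

Algorithm 1 transmits raw data at a constant cost per bit. One might hope to do better by exchanging short summaries of long records, or by hiding messages in the timing of rare signals. The next example shows that neither helps.

Agent 1 observes $U_t$ and agent 2 observes $V_t$. These pairs are i.i.d. on $\{\pm1\}^2$ with probabilities $(1+\theta uv)/4$, where $|\theta|\le1/2$. Agent 1 makes a guess $\hat V_t\in\{\pm1\}$. Each agent $i$ also chooses a signal $\sigma_{i,t}\in\{0,1\}$, initially 0. The other agent receives it one step later through an independent binary symmetric channel with crossover probability $1/4$. The cost is

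$$g_t=\tfrac13\big(\mathrm I\{\hat V_t\ne V_t\}+\sigma_{1,t}+\sigma_{2,t}\big).$$

These kernels $P_\theta$ have order 1 and no hidden state, and they all lie in one class $\mathcal C_k$.

Given what agent 1 knows at time $t$, the mean of $V_t$ is $\theta U_t$. Hence $\lambda(P_\theta)=(1-|\theta|)/6$, and

$$3\,\mathrm{Reg}_T(P_\theta)=\sum_{t=1}^T\Big(\mathbb E_\theta[\sigma_{1,t}+\sigma_{2,t}]+|\theta|\Pr\nolimits_\theta\big(U_t\hat V_t\ne\operatorname{sgn}\theta\big)\Big).\tag{5}$$

Write $U=U_1^T$ and $V=V_1^T$, and let $Z$ collect the outputs of both channels through time $T$. Let $\mathsf P_\theta$ be the law of $(U,Z)$. The next lemma follows the method of [16], with the cost of signalling in place of the length of the messages.

*Lemma 7:* For every deterministic policy and all sufficiently small $|\theta|$,

$$D(\mathsf P_\theta\|\mathsf P_0)\le C\theta^2\,\mathrm{Reg}_T(P_\theta).$$

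*Proof:* All mutual informations are taken under $\theta$, in nats. Compare the law of $Z$ given $(U,V)$ with its law when all signals are 0. Each signal equal to 1 contributes relative entropy $\frac12\ln3<1$. So (5) gives

$$I(U,V;Z)\le3\,\mathrm{Reg}_T(P_\theta).\tag{6}$$

Each signal depends only on $Z$ and on the sender's own sequence. Therefore

$$\Pr(Z=z\mid U=u,V=v)=\alpha_1(u,z)\,\alpha_2(v,z),\tag{7}$$

with factors that do not depend on $\theta$. In particular, $U$ and $V$ are conditionally independent given $Z$ when $\theta=0$.

The relative entropy between the laws of $(U,V,Z)$ under $\theta$ and under 0 equals $I(U;V)$. Expand it by the chain rule, first over $(U,Z)$ and then over $V$. By the conditional independence just noted, the second term is at least $I(U;V|Z)$. Hence

$$D(\mathsf P_\theta\|\mathsf P_0)\le I(U;V)-I(U;V|Z)=I(V;Z)-I(V;Z|U).\tag{8}$$

Put $W_t=(Z,V_1^{t-1},U_{t+1}^T)$. The chain rule and the independence of the pairs give

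$$I(V;Z)\le\sum_tI(V_t;W_t),$$

$$I(V;Z|U)\ge\sum_tI(V_t;W_t|U_t),\qquad I(U;Z|V)\ge\sum_tI(U_t;W_t|V_t).\tag{9}$$

So (8) is at most $\sum_t\Gamma_t$, where

$$\Gamma_t=I(V_t;W_t)-I(V_t;W_t|U_t)=I(U_t;V_t)-I(U_t;V_t|W_t).$$

Sum (7) over $U_1^{t-1}$ and $V_{t+1}^T$ against their conditional laws. The two sums separate. Thus the law of $(U_t,V_t)$ given $W_t$ is proportional to

$$(1+au)(1+bv)(1+\theta uv)$$

for some $a,b\in[-1,1]$. Let $\Phi(\theta,a,b)$ be the mutual information of this law. We claim that

$$\Phi(\theta,0,0)-\Phi(\theta,a,b)\le C\theta^2(a^2+b^2).$$

For $|a|,|b|\le1/2$, the function $\Phi$ is smooth, nonnegative and zero at $\theta=0$, so $\Phi/\theta^2$ is smooth. It is also even in $(a,b)$, and the claim follows from Taylor's theorem. For the remaining $(a,b)$, use $\Phi\ge0$ and $\Phi(\theta,0,0)\le\theta^2$.

The two means of this law are $(a+\theta b)/(1+\theta ab)$ and $(b+\theta a)/(1+\theta ab)$. Their squares sum to at least $(a^2+b^2)/9$. By Pinsker's inequality,

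$$\Gamma_t\le C\theta^2\big(I(U_t;W_t)+I(V_t;W_t)\big)=C\theta^2\big(2\Gamma_t+I(U_t;W_t|V_t)+I(V_t;W_t|U_t)\big).$$

For small $\theta$, the term $2\Gamma_t$ can be absorbed on the left. Summing over $t$ and using (9) gives $\sum_t\Gamma_t\le C\theta^2I(U,V;Z)$. Now apply (6). ∎

*Theorem 2:* For all large $T$, every policy has $\mathrm{Reg}_T(P_\theta)\ge cT^{2/3}$ for one of the values $\theta=\pm T^{-1/3}$. This holds even if the agents share randomness.

*Proof:* Let $\theta=T^{-1/3}$. It suffices to bound $\mathrm{Reg}_T(P_\theta)+\mathrm{Reg}_T(P_{-\theta})$ from below for deterministic policies. Both terms are nonnegative by (5).

Suppose that both are at most $cT^{2/3}$, with $c$ small. Lemma 7 and Pinsker's inequality then put $\mathsf P_\theta$ and $\mathsf P_{-\theta}$ within total variation distance $1/2$. Since $U_t\hat V_t$ is a function of $(U,Z)$,

$$\Pr\nolimits_\theta(U_t\hat V_t=-1)+\Pr\nolimits_{-\theta}(U_t\hat V_t=1)\ge\tfrac12.$$

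By (5), the two regrets then sum to at least $T^{2/3}/6$. ∎

If agent 1 were shown the past values of $V$, the optimal cost would be unchanged, and following the sign of the empirical correlation would give regret $O(\sqrt T)$. The exponent $2/3$ is thus a consequence of decentralization.

We turn to Assumption 2.

*Theorem 3:* Let $\mathcal G$ be a directed graph on the agents that is not strongly connected. There are alphabets, a cost seen by one agent, and two positive kernels with the following properties. Every arc of $\mathcal G$ is an influence under both kernels, and every policy has regret at least $T/4$ under one of them.

*Proof:* Choose a nonempty proper set $I$ of agents that no arc enters, and fix $i\in I$ and $j\notin I$. Give each arc its own binary symmetric channel with crossover probability $1/4$.

Agent $i$ also chooses $a\in\{\pm1\}$. At the next step agent $j$ sees a bit, which is the cost. It equals 1 with probability $\frac12+\frac a4$ under one kernel and $\frac12-\frac a4$ under the other. Both optimal costs are $1/4$.

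The history of the agents in $I$ has the same law under both kernels. So the two expected costs sum to 1 at every step. ∎

## VI. Observing the Cost

Call the cost *local* if $g=\sum_ig_i$, where $g_i$ depends only on the last $L$ observations and actions of agent $i$. This covers any reward signal that some agent observes. The cost of an $n$-step plan can then be announced exactly with $O(\log n)$ bits, since each agent need only report how often each of its local windows occurred.

We use raw data only to locate the kernel within about $T^{-1/4}$. This accuracy is too coarse for Lemma 3 to give regret $\sqrt T$. It does, however, reduce what remains to a problem of small linear dimension.

Let $\ell=\lceil\log_2T\rceil$ and $n=\lceil\sqrt T\rceil$. For $\hat P\in\mathcal M_k$, put

$$\Theta_0=\{Q\in\mathcal M_k:\|Q-\hat P\|\le n^{-1/2}\}.$$

*Lemma 8:* There is an integer $d$, depending on $k$, such that the following holds for large $T$. There is a linear space $\mathcal V$ of bounded functions on $\mathcal M_k$ that contains the constants and has dimension at most $\ell^d$. For every $\hat P$ and every $n$-step plan $\mu$, some $\phi\in\mathcal V$ satisfies

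$$|J_n^Q(\mu)-\phi(Q)|\le1\quad\text{for all }Q\in\Theta_0.$$

*Proof:* Precede $\mu$ by $L$ steps of random play, as in Lemma 3. Let $G\in[0,n]$ be the cost of $\mu$, and let $h_t$ be the observations and actions through step $t$. Set

$$\xi_t=\frac{Q(X_t|h_{t-1})}{\hat P(X_t|h_{t-1})}-1,\qquad f(z)=\mathbb E_{\hat P}\Big[G\prod_{t=1}^{n+L}(1+z\xi_t)\Big].$$

Then $f$ is a polynomial and $f(1)=J_n^Q(\mu)$.

For $Q\in\Theta_0$, the $\xi_t$ are martingale differences under $\hat P$, bounded by $k/\sqrt n$. For complex $z$ with $|z|=2$, it follows that

$$\mathbb E_{\hat P}\prod_t|1+z\xi_t|^2\le(1+4k^2/n)^{n+L}=O(1).$$

So $|f(z)|=O(n)$ on this circle, and the coefficient of $z^j$ is $O(n2^{-j})$. Let $F(Q)$ be the sum of the coefficients of degree at most $\ell$. On $\Theta_0$ we have $|F(Q)-J_n^Q(\mu)|=O(n/T)=o(1)$.

By Lemma 5, $F$ is holomorphic on a fixed complex neighborhood of each polytope of $\mathcal M_k$. There $|\xi_t|=O(1)$, so

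$$|F|\le n\sum_{j\le\ell}(Cn)^j=e^{O(\ell^2)}.$$

Partition $\mathcal M_k$ into a fixed finite number of pieces, each inside a ball with real center whose double lies in such a neighborhood. On each piece, the Taylor polynomial of $F$ of degree $\ell^3$ has error at most $e^{O(\ell^2)}2^{-\ell^3}=o(1)$. Let $\mathcal V$ consist of the functions that are polynomials of degree at most $\ell^3$ on each piece. ∎

Algorithm 2 plays the most optimistic plan until its realized cost refutes the optimism. Lemma 2 makes each refutation cheap, because a plan can have a noisy cost only if it also has a large expected cost.

---

**Algorithm 2** Decentralized learning with local costs.

Set $m=n\ell^2$, $R=\ell^{d+1}$ and $\beta=nR\ell^3$. Run steps 1–3 of Algorithm 1 with this $m$, and set $\Theta\leftarrow\Theta_0$. Then repeat the following *round*. If $\Theta$ becomes empty, act arbitrarily.

1. Choose $Q\in\Theta$ and a plan $\mu$ to minimize $J_n^Q(\mu)$. Set $\nu\leftarrow0$ and $\Sigma\leftarrow0$.
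2. Play randomly for $\ell^2$ steps, play $\mu$, and announce the cost of $\mu$ by $\mathrm{Pool}(\ell^2)$. Add that cost to $\Sigma$, and add 1 to $\nu$.
3. If $\Sigma<\nu J_n^Q(\mu)+5R\beta$, return to step 2.
4. Delete from $\Theta$ every $Q'$ with $|\Sigma-\nu J_n^{Q'}(\mu)|>\beta$.

---

*Theorem 4:* Suppose that the cost is local. Algorithm 2 has regret $O\big(\sqrt T(\log T)^{3d+6}\big)$, uniformly over $P\in\mathcal C_k$ and initial states.

Moreover, a single policy has regret at most $T^{1/2+o(1)}$, uniformly on each $\mathcal C_k$. Its average cost converges to $\lambda(P)$ with probability 1 whenever Assumptions 1 and 2 hold.

*Proof:* Let $T$ be large, and write $\lambda=\lambda(P)$. Step 2 is completed at most $n$ times in all. By Lemma 4, the process agrees with one in which Pool never fails, except with probability $O(ne^{-c\ell^2})$. We analyze the latter process. By (4), $P\in\Theta_0$ except with probability $O(e^{-c\ell^2})$.

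*The true kernel survives.* Suppose that $P\in\Theta$ when a round begins. Lemma 1(b) gives $J_n^Q(\mu)\le n\lambda+B$. So throughout the round,

$$\Sigma-\nu n\lambda\le5R\beta+n+\nu B.\tag{10}$$

Let $G_b$ be the cost of the $b$th play of $\mu$ in the round. Let $\bar G_b$ be its conditional mean at the start of that execution of step 2. By (3), $|\bar G_b-J_n^P(\mu)|\le1$. By Lemma 2, its conditional variance $v_b$ is at most $2n(\bar G_b-n\lambda+4B)$.

Put $M_\nu=\sum_{b\le\nu}(G_b-\bar G_b)$ and $\tau=1/(100nR)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the processes $\exp(\pm\tau M_\nu-\tau^2\sum_{b\le\nu}v_b)$ are supermartingales. By the maximal inequality, except with probability $2e^{-\ell^2}$, throughout the round

$$|M_\nu|\le\frac1{50R}\sum_{b\le\nu}(\bar G_b-n\lambda+4B)+\frac{100\beta}\ell.$$

By (10), the sum is at most $6R\beta+|M_\nu|$. Hence $|M_\nu|\le\beta/2$, and

$$|\Sigma-\nu J_n^P(\mu)|\le\beta/2+n\le\beta.$$

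So $P$ is not deleted. A union bound over the rounds shows that $P$ survives all of them, except with probability $O(ne^{-c\ell^2})$. Assume from now on that it does.

*Fewer than $R$ rounds are completed.* Suppose otherwise. For $j\le R$, let $Q_j$, $\mu_j$ and $\nu_j$ be the final values in round $j$. Let $\phi_j\in\mathcal V$ be given by Lemma 8 for $\mu_j$, and define $f_j\in\mathcal V$ by

$$f_j(Q)=\nu_j\big(\phi_j(P)-\phi_j(Q)\big).$$

Then $|f_j|\le3T$ on $\Theta_0$. For $i<j$, both $P$ and $Q_j$ survived round $i$, so

$$|f_i(Q_j)|\le2\beta+2n\le3\beta.$$

The stopping rule in round $j$ gives

$$f_j(Q_j)\ge5R\beta-\beta-2n\ge(5R-2)\beta.$$

Consider the $2^R$ sums $\sum_{j\in I}f_j$ with $I\subseteq\{1,\dots,R\}$. For two different sets, let $j$ be the largest index at which they differ. At $Q_j$, the two sums differ by at least $(5R-2)\beta-3(R-1)\beta\ge\beta$.

In the supremum norm on $\Theta_0$, these sums are therefore $\beta$-separated. They lie in a ball of radius $3RT$ in a space of dimension at most $\ell^d$. Comparing volumes gives

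$$2^R\le(1+6RT/\beta)^{\ell^d}<T^{\ell^d}\le2^R,$$

which is a contradiction.

*The total regret.* By (10), the completed plays cost at most $R(5R\beta+n)+nB$ more than $\lambda$ per step. All other steps number $O(n\ell^2)$, and the exceptional events contribute $o(1)$. The regret is thus $O(nR^3\ell^3)$, as claimed.

Write this bound as $\sqrt T(\log_2T)^{c'_k}$ for $T\ge4$. Use the epochs of Theorem 1, choosing in epoch $e$ the largest $k\le e$ with $c'_k\le\sqrt e$. The resulting regret is at most $T^{1/2+o(1)}$. Almost sure convergence follows from Lemma 2 as before. ∎

The exponent $1/2$ is optimal. The two-armed Bernoulli bandit is the special case $N=K=|\mathbb Y|=1$, and its minimax regret is $\Omega(\sqrt T)$ [20].

## VII. Future Directions

Mutual influence is enough for a team to learn optimal decentralized control, and the optimal regret exponent depends on whether the cost is observed. Three questions remain open.

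1) Positivity is used to forget the initial state and to make predictions analytic. What can be learned when some transitions have probability zero, so that an optimal team may depend on coordination that can never be restored?

2) Planning for a team is NEXP-hard in general, even with a known kernel [3]. Is there a scheme that is efficient given a planning oracle, and what is the true dependence of the regret on $K$, $|\mathbb Y|$ and the contrasts?

3) Our agents share a clock and a protocol. Can the same rates be reached when they start at different, unknown times?
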